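# Optimal Approximation Algorithms for Allocating Gaussian Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paes Leme, Stein, Teng and Worah asked how to divide a unit of variance among Gaussians $X_1,\dots,X_n$ so as to maximize $\mathbb E\sum_{j=1}^m\max_{i\in S_j}X_i$, and gave an $O(\log n)$ approximation. We settle the approximability of this problem for centered variables and arbitrary set systems. There are constants $\alpha_{\rm ind}$ and $\alpha_{\rm cor}$, for independent and correlated variables respectively, such that:

- the ratio $\alpha-\epsilon$ is achievable in randomized polynomial time;
- the ratio $\alpha+\epsilon$ is NP-hard to achieve;
- $0.707<\alpha_{\rm cor}<0.836<0.853<\alpha_{\rm ind}<0.957$, so choosing covariances is strictly harder than choosing variances.

The hardness uses the Unique Games Theorem. The main step replaces sets of unbounded size by sets of constant size while preserving the value of a semidefinite relaxation.

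## 1 Introduction

A system that repeatedly picks the best of several candidates gains from predictions that tell the candidates apart. When predictive power is scarce, it must be divided among candidates that compete in many overlapping groups. Paes Leme, Stein, Teng and Worah [PSTW25] modeled this as the allocation of a variance budget among Gaussian variables. They obtained approximation schemes for one group and a logarithmic approximation for many. We ask for the best ratio that any efficient algorithm can achieve.

Two phenomena interact in this problem. On sets of size two the objective is a sum of Euclidean distances, for which semidefinite programming is the natural tool. On large sets it pays to select a few variables, as in maximum coverage, where independent sampling is the natural tool. One variable can belong to sets of both kinds, and the relevant variances can span many orders of magnitude. We show how to handle all of this with an arbitrarily small loss.

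Subsections 1.1–1.3 give the definitions and results, and Subsections 1.4 and 1.5 give context. Section 2 proves a sampling lemma and presents the algorithm. The remaining proofs are in the appendix.

### 1.1 Problem formulation

*Graph variance allocation.* The input consists of means $\mu_1,\dots,\mu_n\ge0$ and sets $S_1,\dots,S_m\subseteq[n]$. We choose a covariance matrix $\Sigma$ of trace one to maximize $\mathbb E\sum_j\max_{i\in S_j}X_i$, where $X\sim\mathcal N(\mu,\Sigma)$. In $\mathsf{GraphVarAlloc}$, the *independent model*, $\Sigma$ is diagonal. In $\mathsf{CorrGraphVarAlloc}$, the *correlated model*, it is unrestricted. Except in Corollary 1.4, instances are *centered*: $\mu=0$. Singletons then contribute nothing, so we assume $|S_j|\ge2$.

An *allocation* is a list $x=(x_i)$ of vectors in $\mathbb R^d$. In the correlated model $d$ is arbitrary and $X_i=\langle x_i,g\rangle$ for a standard Gaussian vector $g$. In the independent model $d=1$ and $X_i=x_ig_i$ for independent standard Gaussians $g_i$. Write
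$$f(x_S)=\mathbb E\max_{i\in S}X_i,\qquad f^+(x_S)=\mathbb E\max\Big(0,\max_{i\in S}X_i\Big),\qquad \|x_S\|^2=\sum_{i\in S}|x_i|^2 .$$

*Weighted instances.* As an intermediate object we allow costs $c_i>0$, weights $w_j>0$ and sets of any size, some of which are marked *floored*. Put $f_j=f^+$ for floored sets and $f_j=f$ otherwise. Define
$$F(x)=\sum_jw_jf_j(x_{S_j}),\qquad C(x)=\sum_ic_i|x_i|^2,\qquad \mathrm{OPT}=\sup_{x\ne0}\frac{F(x)}{\sqrt{C(x)}},$$
and let $\deg(i)=\sum_{j:i\in S_j}w_j$. By homogeneity, the original problem is the case of unit weights, unit costs and no floors.

*Pseudo-allocations.* A *vector system* over a finite alphabet $A\subset\mathbb R^d$ consists of a unit vector $u_0$ and, for each $i$, mutually orthogonal vectors $(u_{i,a})_{a\in A}$ with sum $u_0$. Then $\pi_i(a)=|u_{i,a}|^2$ is a probability distribution on $A$. A random $y\in A^D$ *agrees* with the system if
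$$\Pr[y_i=a,\ y_{i'}=a']=\langle u_{i,a},u_{i',a'}\rangle\qquad(i,i'\in D,\ a,a'\in A).$$
A *pseudo-allocation* is a vector system together with an agreeing $y^j\in A^{S_j}$ for each set. Its value is $\tilde F=\sum_jw_j\mathbb Ef_j(y^j)$ and its cost is $\tilde C=\sum_{i,a}c_i\pi_i(a)|a|^2$. In each model let
$$\alpha=\inf\frac{\mathrm{OPT}}{\tilde F/\sqrt{\tilde C}},$$
where the infimum is over all weighted instances and pseudo-allocations with $\tilde F>0$. This defines $\alpha_{\rm ind}$ and $\alpha_{\rm cor}$.

### 1.2 Algorithmic results

The first two theorems hold in either model, with the corresponding $\alpha$.

**Theorem 1.1.** *For every constant $\epsilon>0$ there is a randomized algorithm, with running time polynomial in $n$ and $m$, that on every centered instance returns with high probability an allocation of value at least $(\alpha-\epsilon)\mathrm{OPT}$.*

**Theorem 1.2.** *For every $\epsilon>0$ it is NP-hard to approximate $\mathrm{OPT}$ within the factor $\alpha+\epsilon$. This holds even for centered instances whose set sizes are bounded in terms of $\epsilon$.*

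**Theorem 1.3.**
$$\frac1{\sqrt2}\le\alpha_{\rm cor}\le\frac{\sqrt{2\pi}}3<\frac{2+\sqrt2}4\le\alpha_{\rm ind}<0.957 .$$

Theorem 1.2 relies on Khot's Unique Games Conjecture [Kho02], proved in the recent preprint [OAI26a]. Nothing else in this paper depends on it.

**Corollary 1.4.** *For arbitrary nonnegative means, the ratio $\alpha/(1+\alpha)-\epsilon$ is achievable. This gives $0.46$ in the independent model and $0.41$ in the correlated model.*

*Proof.* Let $B=\sum_j\max_{i\in S_j}\mu_i$ and let $\mathrm{OPT}_0$ be the centered optimum. The true optimum is at most $B+\mathrm{OPT}_0$. The allocation of Theorem 1.1 earns at least $(\alpha-\epsilon)\mathrm{OPT}_0$ because $\mu\ge0$, and at least $B$ by Jensen's inequality. ∎

We do not obtain closed forms for the two constants, or the exact threshold for unequal means. The running time in Theorem 1.1 has a tower-type dependence on $1/\epsilon$.

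### 1.3 Properties of optimal solutions

For random set systems, [PSTW25] found that the optimal allocation concentrates on few variables. The next theorem gives a counterpart for every set system.

**Theorem 1.5.** *Let $x$ have total variance at most one and let $K\ge2$. Obtain $z^j$ from $x_{S_j}$ by keeping $K$ entries of largest norm and zeroing any others. Then*
$$\sum_jf^+(x_{S_j}-z^j)=O\Big(\sqrt{\tfrac{\log K}{K}}\Big)\,\mathrm{OPT}.$$

A single set with $2K$ independent variables of equal variance shows that this rate is best possible.

### 1.4 Motivating applications

Let $X_i$ be a calibrated prediction of the value of advertiser $i$, that is, a posterior mean. Its variance measures how informative the prediction is. If $S_j$ is the set of participants in auction $j$, the objective is the expected welfare from awarding each auction to the highest prediction.

Centered instances describe advertisers with a common prior mean. The objective is then exactly the gain from prediction, with no baseline term to inflate the approximation ratio.

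### 1.5 Related work

The closest work is [PSTW25], which gives $O(\log n)$ approximations in both models and no hardness result. For one centered set, the correlated problem is the propeller problem of Khot and Naor [KN08], recently solved in [OAI26b] (see also [Hei26]). We use their three-vector configuration, but not its optimality.

Raghavendra [Rag08] and Raghavendra and Steurer [RS09] showed that a semidefinite integrality gap determines the approximability of every constraint satisfaction problem (CSP) of bounded arity over a finite alphabet. We use both theorems as black boxes. They do not apply directly here, because set sizes, values and the number of scales are all unbounded. Brakensiek, Huang, Potechin and Zwick [BHPZ20] address unbounded arity for MAX NAE-SAT, where a random assignment satisfies almost all long clauses. In our problem large sets are themselves a source of hardness: they give both upper bounds in Theorem 1.3.

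Comparisons with Poisson sampling are familiar from coverage problems [Fei98, BFF20] and correlation gaps [ADSY10]. The use of pairwise independence follows Austrin and Mossel [AM09], and the martingale argument for random permutations is Maurey's [Mau79]. Pigeonholing over scales is a standard device. The new ingredient is the reduction to bounded arity in Subsection 2.3 and Appendix B.

## 2 Overview of technical results and proofs

Fix one of the two models. As is customary, we treat real constants and solutions of semidefinite programs as exact. We use four elementary facts.

**(P1)** The functions $f\le f^+$ are nonnegative, even, homogeneous and subadditive. Hence replacing $x$ by $x'$ changes either of them by at most $f^+(x-x')$. Appending entries does not decrease $f^+$. Moreover $f^+(x)\le\|x\|$ and $f^+(x)\le(3\sum_i|x_i|^4)^{1/4}$.

**(P2)** Allocations can be *superposed* by adding their Gaussian vectors, taken independent. The result is an allocation in the same model, and the costs add. By Jensen's inequality, each set earns at least what it earns in any one summand.

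**(P3)** In the correlated model, replace every $x_i$ by $Gx_i/\sqrt d$, where $G$ is a standard Gaussian matrix with $d$ rows. The expected cost is unchanged, and the expected value is multiplied by $\gamma_d=\mathbb E\chi_d/\sqrt d$, which tends to $1$. Indeed, $G^{\top}g$ is a standard Gaussian vector times an independent $\chi_d$ variable.

**(P4)** Every random allocation satisfies $\mathbb EF\le\mathrm{OPT}\sqrt{\mathbb EC}$.

We also use the inequality
$$1-(1-q)^h\le(1+1/h)(1-e^{-hq})\qquad(0\le q\le1,\ h\ge1).\tag{1}$$
With $y=hq$, it follows from $e^y(1-q)^h\ge(1-q^2)^h\ge1-y^2/h$ and $y^2\le e^y-1$.

### 2.1 A sampling lemma

In this subsection the instance is unweighted. The following lemma lets us charge every part of a solution that we discard to $\mathrm{OPT}$.

**Lemma 2.1.** *Let $\rho_i$ be finite measures on $(0,\infty)$ with $\sum_i\int a^2d\rho_i\le\beta$, and put $\nu_j(t)=\sum_{i\in S_j}\rho_i((t,\infty))$. Then*
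$$\sum_j\int_0^\infty\min(1,\nu_j(t))\,dt\le4\sqrt\beta\,\mathrm{OPT}.$$

*Proof.* Independently for each $i$, let $\sigma_i$ be the largest point of a Poisson process of intensity $\rho_i$, or zero if there is none. Then $\mathbb E\sum_i\sigma_i^2\le\beta$, and
$$\Pr\Big[\max_{i\in S_j}\sigma_i>t\Big]=1-e^{-\nu_j(t)}\ge(1-1/e)\min(1,\nu_j(t)).$$
Use independent Gaussians with standard deviations $\sigma_i$. Since $|S_j|\ge2$, set $j$ earns at least $\max_{i\in S_j}\sigma_i/\sqrt{2\pi}$. Now apply (P4) and $\sqrt{2\pi}/(1-1/e)<4$. ∎

**Lemma 2.2.** *For each $j$ let $y^j$ be a finitely supported random list of vectors indexed by $S_j$. Suppose that $\Pr[y^j_i=a]\le\rho_i(a)$ for all $a\neq0$, where $\sum_{i,a}\rho_i(a)|a|^2\le\beta$. Let $b_{j,k}$ be the $k$-th largest norm in $y^j$ (zero if $k>|S_j|$), and let $r_j=\mathbb Eb_{j,1}$. Then:*

*(a) $\sum_j\mathbb Ef^+(y^j)\le3\sqrt\beta\,\mathrm{OPT}$;*

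*(b) $\sum_j\mathbb Eb_{j,k}\le4\sqrt{\beta/k}\,\mathrm{OPT}$;*

*(c) $\sum_j\mathbb E\big[b_{j,1}\mathbf 1\{b_{j,1}>Mr_j\}\big]\le4\sqrt{\beta/M}\,\mathrm{OPT}$ for every $M\ge1$.*

*Proof.* For (a), use a union bound at each level $t$. Apply Lemma 2.1 to the image of $\rho_i\otimes\mathcal N(0,1)$ under $(a,g)\mapsto|a|g$, restricted to $(0,\infty)$. These measures have total second moment at most $\beta/2$.

For the other parts let $\nu_j(t)=\sum_{i\in S_j}\rho_i\{|a|>t\}$. Markov's inequality gives
$$\Pr[b_{j,k}>t]\le\min(1,\nu_j(t)/k),\qquad \Pr[b_{j,1}>\max(t,Mr_j)]\le\tfrac1M\min(1,M\nu_j(t)).$$
Integrate over $t$, and apply Lemma 2.1 with the measures multiplied by $1/k$ and by $M$ respectively. ∎

*Proof of Theorem 1.5.* For $k=K,2K,4K,\dots$, group the entries of $x_{S_j}$ whose rank lies in $(k,2k]$. By the standard Gaussian maximal inequality, this group has $f^+\le b_{j,k}\sqrt{2\ln(1+k)}$. Sum over $j$ using Lemma 2.2(b), and then over $k$. ∎

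### 2.2 Bounded instances

Homogeneity gives $\sup_x(F-C)=\mathrm{OPT}^2/4$, so the budget can be moved into the objective. With bounded sets and bounded values the result is a CSP. In Appendix A this yields Theorem 1.2 and the following lemma.

**Lemma 2.3.** *Fix $k,H,\eta>0$ and a finite alphabet $A$. Suppose we are given a weighted instance with sets of size at most $k$, a number $\beta$ with $\sum_ic_i\le H\beta$, and a pseudo-allocation over $A$ of value $\tilde F$ and cost at most $\beta$. In randomized polynomial time we can find $x$ with $C(x)\le\beta$ and $F(x)\ge\alpha\tilde F-\eta\sum_jw_j$.*

### 2.3 Arbitrary instances

Assume that $1/\epsilon$ is a large integer. Constants hidden in $O(\epsilon)$ are absolute. Choose $d$ with $\gamma_d\ge1-\epsilon$, or $d=1$ in the independent model. Choose $K$ so that the bound in Theorem 1.5 is at most $\epsilon\,\mathrm{OPT}$.

Fix a finite $\epsilon$-net $U$ of $\{u\in\mathbb R^d:1\le|u|<2\}$. The grid $\mathcal G$ consists of $0$ and the points $2^\ell u$, with $\ell\in\mathbb Z$ and $u\in U$, whose norm lies in $[\epsilon/(2\sqrt n),2]$.

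**The relaxation.** Let $R^*$ be a constant specified below. We maximize $\sum_jv_j$ over the following objects.

1. A vector system over $\mathcal G$ with $\sum_{i,a}\pi_i(a)|a|^2\le1$.
2. For each $j$, the law of a random $z^j\in\mathcal G^{S_j}$ with at most $K$ nonzero entries, such that $\Pr[z_i^j=a]\le\pi_i(a)$ for $a\ne0$.
3. For each $j$ and each $D\subseteq S_j$ with $|D|\le R^*$, a joint law of $z^j$ and a random $y\in\mathcal G^D$. Here $y$ agrees with the vector system, and $z_i^j\in\{0,y_i\}$ for $i\in D$.
4. Numbers $0\le v_j\le\mathbb Ef(z^j)$. If $|S_j|\le R^*$, we also require $v_j\le\mathbb Ef(y)$ for $D=S_j$.

This is a semidefinite program of polynomial size.

**Lemma 2.4.** *Its optimum is at least $(1-O(\epsilon))\mathrm{OPT}$.*

**Scales.** Given an optimal solution, define the scale of a variable and of a set by
$$s_i=\Big(\sum_a\pi_i(a)|a|^2\Big)^{1/2},\qquad r_j=\mathbb E\max_i|z_i^j|.$$
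By (P1) and Lemma 2.2(b),
$$v_j\le\sqrt K\,r_j,\qquad\sum_jr_j\le4\,\mathrm{OPT}.\tag{2}$$

For a power of two $M\ge K/\epsilon^2$, put $W=M^{4/\epsilon}$ and $R=KW^2/\epsilon^2$. Let $T=T(\epsilon,M)$ be the constant in Lemma 2.6, and let $M'$ be the least power of two that is at least $\max(W,T/\sqrt\epsilon)$. Starting from the smallest admissible $M$ and iterating $M\mapsto M'$, we list $1/\epsilon^2$ *candidates* for $M$. The constant $R^*$ is the largest corresponding $R$.

A nonzero value $a$ of variable $i$ is *regular* if $s_i/M\le|a|\le Ms_i$, *rare* if $|a|>M's_i$, and *stray* otherwise. By Markov's inequality,
$$\pi_i(\text{rare values})\le\epsilon/T^2 .\tag{3}$$

For an integer shift $0\le\tau<1/\epsilon$, the *windows* are the intervals $[M^{4\tau}W^\ell,M^{4\tau}W^{\ell+1})$, $\ell\in\mathbb Z$. If $r_j>0$, the *core* $D_j$ consists of those $i\in S_j$ for which $s_i$ is in the same window as $r_j$. Such a set is *good* if $[r_j/M^2,r_jM^2]$ lies in one window and $|D_j|\le R$.

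For a good set, draw $(z^j,y)$ with $D=D_j$. Obtain $\bar y^j$ from $y$ by zeroing every entry that is not regular. Let $\bar z^j$ list the rare entries of $z^j$ whose norm lies in $[r_j/M,Mr_j]$. Since $M'\ge W$, these belong to variables outside the core. Define
$$\phi_j=\begin{cases}\mathbb Ef(\bar y^j)&\text{if }D_j=S_j\quad(\text{a closed set}),\\ \mathbb Ef^+(\bar y^j,\bar z^j)&\text{otherwise}\quad(\text{an open set}).\end{cases}$$

**Lemma 2.5.** *For some candidate $M$ and some shift, $\sum_{j\text{ good}}\phi_j\ge(1-O(\epsilon))\mathrm{OPT}$.*

**Rounding one window.** Let $J$ index the good sets with $r_j$ in a given window, and let $V$ be the set of variables with $s_i$ in it. Let $\mathcal A$ be the set of grid points whose norm is in it. For $a\in\mathcal A$, put $\pi_i^*(a)=\pi_i(a)$ if $a$ is rare for $i$, and $\pi_i^*(a)=0$ otherwise. Let $\kappa_a=\sum_i\pi_i^*(a)$. The budget of the window is
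$$\beta=\sum_{i\in V}\Big(\epsilon s_i^2+\sum_{a\text{ regular for }i}\pi_i(a)|a|^2\Big)+\sum_{a\in\mathcal A}\kappa_a|a|^2 .$$
The budgets of all windows sum to at most $1+\epsilon$.

**Lemma 2.6.** *If $T$ is large enough in terms of $\epsilon$ and $M$, then for each window we can sample in polynomial time an allocation $\hat x$ with*
$$\mathbb EC(\hat x)\le(1+\epsilon)\beta,\qquad \mathbb E\sum_{j\in J}f(\hat x_{S_j})\ge(\alpha-O(\epsilon))\sum_{j\in J}\phi_j-O(\epsilon)\sum_{j\in J}r_j .$$

This is the central step. An open set may draw its rare entries from unboundedly many variables. We replace those variables by a constant number of *slots*, filled from pools of new variables. We then take many copies of the instance and place each pool variable in $T$ random slots.

The choice of $T$ must meet two opposing demands. It is small compared with the number of slots in a set, so the relaxation can still activate a slot almost exactly when the set needs one. It is large compared with the logarithm of that number, so no true allocation does noticeably better than independent sampling from the pools. Independent sampling can in turn be carried out on the original variables.

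> **Algorithm 1.**
> 1. Solve the relaxation.
> 2. Choose the candidate $M$ and the shift that maximize $\sum_{j\text{ good}}\phi_j$.
> 3. For every window with $J\neq\emptyset$, sample an allocation by Lemma 2.6.
> 4. Superpose these allocations and rescale to total variance one.
> 5. Repeat steps 3–4 and return the best allocation found.

*Proof of Theorem 1.1.* By (P2), (2) and Lemmas 2.5 and 2.6, the superposition has $\mathbb EC\le(1+\epsilon)^2$ and $\mathbb EF\ge(\alpha-O(\epsilon))\mathrm{OPT}$.

Its value after rescaling is $Y=F/\sqrt C\le\mathrm{OPT}$, where we put $Y=0$ if $C=0$. By Cauchy–Schwarz, $\mathbb EY^2\ge(\mathbb EF)^2/\mathbb EC$. Hence $Y\ge(\alpha-O(\epsilon))\mathrm{OPT}$ with probability at least $\epsilon$, and repetition amplifies this probability.

The uniform allocation shows that $\mathrm{OPT}\ge m/\sqrt{\pi n}$. Polynomially many Gaussian samples therefore estimate the value of each trial to within $\epsilon\,\mathrm{OPT}$. ∎

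## A More details on bounded instances

Let $\Lambda$ be a finite family of real payoff functions over a finite alphabet. An instance of $\Lambda$ is a convex combination of payoffs, each applied to distinct variables. Write $\mathrm{opt}$ for its maximum. Write $\mathrm{sdp}$ for its maximum expected payoff over vector systems with agreeing local distributions. Put $S_\Lambda(c)=\inf\{\mathrm{opt}:\mathrm{sdp}\ge c\}$. For every $\eta>0$ we have the following two results.

- **Rounding [RS09].** Given an instance with $\mathrm{sdp}\ge c$, a randomized polynomial-time algorithm finds an assignment of value at least $S_\Lambda(c-\eta)-\eta$.
- **Hardness [Rag08, OAI26a].** If some instance has $\mathrm{sdp}\ge c$ and $\mathrm{opt}\le s$, then it is NP-hard to distinguish $\mathrm{opt}\ge c-\eta$ from $\mathrm{opt}\le s+\eta$.

*Remark.* The rounding theorem for distinct variables follows from the version that allows repetitions. Color the variables randomly with $L$ colors, for a large constant $L$, and discard the small weight of constraints that repeat a color. Use the alphabet $A^L$, with each payoff reading from each argument the coordinate given by its color. These payoffs read distinct coordinates. So every instance of the new family, even one with repetitions, gives a repetition-free instance of $\Lambda$ with the same $\mathrm{opt}$ and no smaller $\mathrm{sdp}$.

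Let $\Lambda(k,\delta,A)$ consist of the payoffs $f(x)-\delta\|x\|^2$ and $f^+(x)-\delta\|x\|^2$ on $A^r$, for $1\le r\le k$. Its instances are exactly the objectives $F-C$ of weighted instances with total weight one, set sizes at most $k$, and $c_i=\delta\deg(i)$. An unfloored singleton has value zero, so such sets can be used to raise any cost.

**Lemma A.1.** *For all $k,\delta,\eta$ there is a finite $A_0$ such that, for $A\supseteq A_0$, every instance of $\Lambda(k,\delta,A)$ satisfies*
$$\mathrm{OPT}^2/4-\eta\le\mathrm{opt}\le\mathrm{OPT}^2/4,\qquad\mathrm{opt}\ge\alpha^2\,\mathrm{sdp}-\eta .$$

*Proof.* Recall that $\sup(F-C)=\mathrm{OPT}^2/4$. We have $F\le\sum_jw_j\|x_{S_j}\|\le\sqrt{C/\delta}$, so $\mathrm{OPT}^2\le1/\delta$. By (P3) and the argument of (P4), restricting to a large constant dimension loses at most $\eta/2$.

At a maximizer in that dimension, $|x_i|\le1/\delta$ for all $i$. This is because zeroing $x_i$ loses at most $\deg(i)|x_i|$ and saves $\delta\deg(i)|x_i|^2$. The payoffs are Lipschitz on this ball, so a fine net $A_0$ loses at most another $\eta/2$.

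Finally, every pseudo-allocation of positive value has $\tilde F-\tilde C\le\tilde F^2/(4\tilde C)\le\mathrm{OPT}^2/(4\alpha^2)$. ∎

*Proof of Lemma 2.3.* Normalize the total weight to one. Let $B=\sqrt k\max_{a\in A}|a|$, so that $\tilde F\le B$. Assume $\tilde F>0$, put $\lambda=\tilde F/(2\beta)$, and consider
$$F(x)-\lambda C(x)-\delta\sum_i\deg(i)|x_i|^2 .$$
Represent the middle term by singletons. This objective is then an instance of $\Lambda(k,\delta,A\cup A_0)$ multiplied by $1+\lambda\sum_ic_i/\delta$, a factor that is at most the constant $1+HB/(2\delta)$. The given pseudo-allocation earns at least $\tilde F/2-\delta B^2$ in it.

Given $\eta'>0$, choose first $\delta$, and then the errors in Lemma A.1 and in the rounding theorem, sufficiently small. We obtain $x$ with $F(x)-\lambda C(x)\ge\alpha^2\tilde F/2-\eta'$. If this lower bound is not positive, return $0$. Otherwise rescale $x$ to cost $\beta$. The square of its value is then
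$$\beta F^2/C\ge4\lambda\beta(F-\lambda C)\ge\alpha^2\tilde F^2-2\eta'B .$$
In both cases the value is at least $\alpha\tilde F-\sqrt{2\eta'B}$. ∎

*Proof of Theorem 1.2.* Take a weighted instance and a pseudo-allocation with $\mathrm{OPT}\sqrt{\tilde C}/\tilde F<\alpha+\epsilon/2$. Choose $\delta>0$ with $c_i\ge\delta\deg(i)$ for all $i$, and add singletons to obtain equality. Divide all weights and costs by the total weight. Then multiply the alphabet by $\tilde F/(2\tilde C)$ and add $A_0$ to it. This gives an instance of some $\Lambda(k,\delta,A)$ with $\mathrm{sdp}\ge c>0$ and $\mathrm{opt}\le s<(\alpha+\epsilon/2)^2c$, where $c$ and $s$ do not depend on $A_0$.

Apply the hardness theorem, and round the weights of the hard instances to multiples of $1/Q$ for a large polynomial $Q$. By Lemma A.1, for every $\eta>0$ it is NP-hard to distinguish $\mathrm{OPT}^2/4\ge c-\eta$ from $\mathrm{OPT}^2/4\le s+\eta$. It remains to remove costs, weights and floors.

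View a hard instance as a list of $Q$ sets, in which variable $i$ occurs $n_i$ times. With unit weights and costs $n_i$, its optimum is $\sqrt{\delta Q}\,\mathrm{OPT}$. Replace variable $i$ by $n_i$ clones of cost one. Replace each set by all choices of one clone per member, with equal weights summing to one. The optimum is unchanged. In one direction, copy the value of each variable to its clones. In the other, pick a random clone of each variable and apply (P4).

Next replace a set of weight $w\ge Q^{-k}$ by $\lfloor Zw\rfloor$ sets of weight one. Replace the floor of each floored set by a new variable that occurs only in that set. Setting the new variables to zero reproduces the floors. By (P1) and Cauchy–Schwarz, they can add at most $\sqrt{ZQ}$ beyond this at unit budget.

The final optimum, divided by $Z\sqrt{\delta Q}$, thus lies between $(1-Q^k/Z)\mathrm{OPT}$ and $\mathrm{OPT}+1/\sqrt{\delta Z}$. Take $Z$ to be a large polynomial and delete all singletons. ∎

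## B More details on arbitrary instances

### B.1 The relaxation and its scales

*Proof of Lemma 2.4.* By (P3), some allocation in $\mathbb R^d$ has cost $(1+\epsilon)^{-2}$ and value at least $(1-O(\epsilon))\mathrm{OPT}$. Zero its entries of norm below $\epsilon/\sqrt n$, and round the others to $\mathcal G$ with relative error at most $\epsilon$. The result $x$ has cost at most one. The difference has cost at most $2\epsilon^2$, so by subadditivity the loss is at most $\sqrt2\epsilon\,\mathrm{OPT}$.

Take $u_{i,a}=\mathbf 1\{x_i=a\}u_0$, $y=x_D$, and $z^j$ as in Theorem 1.5. Put $v_j=\min(f(z^j),f(x_{S_j}))$. This is feasible, and Theorem 1.5 gives $\sum_jv_j\ge F(x)-\epsilon\,\mathrm{OPT}$. ∎

*Proof of Lemma 2.5.* The ranges $Ms_i<|a|\le M's_i$ are disjoint for different candidates. For some candidate they therefore contribute at most $\epsilon^2$ to $\sum_{i,a}\pi_i(a)|a|^2$. The values with $|a|<s_i/M$ contribute at most $M^{-2}$. So the stray values cost at most $2\epsilon^2$ in total.

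The interval $(r_j/M^2,r_jM^2]$ contains exactly one power of $M^4$, so it is cut by a window boundary for exactly one shift. For some shift, the sets that are cut carry at most an $\epsilon$ fraction of $\sum_jv_j$.

If $|D_j|>R$, then $r_j$ is at most $W$ times the $R$-th largest $s_i$ with $i\in S_j$. Apply Lemma 2.2(b) to the deterministic lists $(s_i)_{i\in S_j}$ and use (2). These sets carry value at most $4W\sqrt{K/R}\,\mathrm{OPT}=4\epsilon\,\mathrm{OPT}$. Hence $\sum_{j\text{ good}}v_j\ge(1-O(\epsilon))\mathrm{OPT}$.

Consider a good open set. We have $v_j\le\mathbb Ef^+(z^j)$, and we split the nonzero entries of $z^j$ into four classes.

- Stray entries contribute $O(\epsilon)\mathrm{OPT}$ over all sets, by Lemma 2.2(a).
- Entries of norm below $r_j/M$ contribute at most $\sum_j\sqrt Kr_j/M=O(\epsilon)\mathrm{OPT}$.
- Entries of norm above $Mr_j$ contribute at most $4\sqrt{K/M}\,\mathrm{OPT}=O(\epsilon)\mathrm{OPT}$, by Lemma 2.2(c).
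- Of the remaining entries, the rare ones are in $\bar z^j$. A regular one has $s_i\in[r_j/M^2,r_jM^2]$, so $i\in D_j$ and $z_i^j=\bar y_i^j$. Together they contribute at most $\phi_j$.

For a good closed set, $v_j\le\mathbb Ef(y)\le\phi_j+\mathbb Ef^+(y-\bar y^j)$. The stray entries of $y$ again contribute $O(\epsilon)\mathrm{OPT}$ in total. The rare entries contribute at most
$$\sum_{i\in D_j}\mathbb E\big[|y_i|\mathbf 1\{|y_i|>M's_i\}\big]\le\sum_{i\in D_j}\frac{s_i}{M'}\le\frac{RWr_j}{M'}\le\epsilon r_j,$$
since $M'\ge T$ and we take $T\ge RW/\epsilon$. Summing with (2) completes the proof. ∎

### B.2 Proof of Lemma 2.6

The statement is invariant under scaling, so we rescale by a power of two to make the window $[1,W)$. Then $r_j\ge1$ for $j\in J$. The entries of all $\bar y^j$ and $\bar z^j$ now lie in a finite alphabet that depends only on $\epsilon$ and $M$.

We may assume $\beta>0$ and $J\neq\emptyset$. Put
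$$p=T^{-2},\qquad k=R+KT^2,\qquad L_0=(R+K)M^2W^2 .$$
Note that $f^+(\bar y^j,\bar z^j)\le\sqrt{L_0}$ always. We choose $T\ge RW/\epsilon$ large in terms of $\epsilon$ and $M$, and then an integer $N$ large in terms of $T$.

**Step 1: slots.** Fix an open set $j$. For $a\in\mathcal A$ and $\ell\in[K]$, consider the event that $\bar z^j$ contains $a$ at least $\ell$ times. Let $h$ be its probability divided by $p$ and rounded down. If $h\ge2T$, create a *block* $b$ of $h_b=h$ slots of type $a(b)=a$. Using extra randomness, choose a subevent $E_b$ of probability exactly $h_bp$. For the blocks of set $j$,
$$p\sum_{b:\,a(b)=a}h_b\le\sum_{i\in S_j\setminus D_j}\pi_i^*(a),\qquad p\sum_bh_b\le K.\tag{4}$$

Condition on $\bar y^j$, $\bar z^j$ and all the events $E_b$. Activate slots as follows, independently in each block. If $E_b$ fails, no slot of $b$ is active. If $E_b$ holds, then:

- with probability $1-1/h_b$, one uniformly random slot is active;
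- with probability $1/h_b^2$, all slots are active;
- otherwise no slot is active.

An active slot has value $a(b)$ and an inactive slot has value $0$. Given $E_b$, each slot of $b$ is active with probability $1/h_b$ and each pair with probability $1/h_b^2$. Thus the activity indicators are conditionally pairwise independent, with conditional means $\mathbf 1_{E_b}/h_b$.

For each pair $(a,\ell)$, the probability that its event occurs without producing an active slot is at most $2/T$. So the slots contain $\bar z^j$ as a multiset, except with probability at most $2K|\mathcal A|/T$. For large $T$,
$$\mathbb Ef^+(\bar y^j,\text{slot values})\ge\phi_j-\epsilon .\tag{5}$$

**Step 2: an auxiliary instance.** The *template* has the core variables $\bigcup_{j\in J}D_j$ and $T$ sets for each $j\in J$. If $j$ is closed, each of these is the unfloored set $D_j$. If $j$ is open, each is a floored set consisting of $D_j$ and its own copy of the slots of $j$. By (4), all sizes are at most $k$.

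Take $T$ *layers*, each made of $N$ disjoint copies of the template. For each type $a$, create a pool $P_a$ with as many variables as one layer has slots of type $a$. In every layer, fill these slots by an independent uniformly random bijection with $P_a$. Give each set weight $1/(T^2N)$. The total weight is $|J|$, and every pool variable has degree $1/(TN)$. Let $F'$ be the objective. Define the cost by
$$C_0(x)=\frac1{TN}\sum_{v\text{ core}}|x_v|^2+\sum_{a:P_a\ne\emptyset}\frac{\kappa_a}{p|P_a|}\sum_{v\in P_a}|x_v|^2,\qquad C'(x)=C_0(x)+\frac{\epsilon\beta}{L_0|J|}\sum_v\deg(v)|x_v|^2 .$$
Since $|V|\le\beta/\epsilon$ and $\sum_a\kappa_a\le\beta$, the coefficients of $C'$ sum to at most $(1/\epsilon+T^2+k)\beta$.

Call a set *clean* if no two of its pool variables lie in a common copy of the template in another layer. Two given pool variables share a copy in a given layer with probability at most $1/N$. So each set is clean with probability at least $1-Tk^2/N$.

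**Step 3: a pseudo-allocation on the clean sets.** For each core variable, merge the vectors $u_{i,c}$ of all values $c$ that are not regular into the vector of the value $0$. Then $\bar y^j$ agrees with the merged system.

The map $1\mapsto u_0$, $\mathbf 1\{\bar y_i^j=c\}\mapsto u_{i,c}$ preserves inner products from the $L^2$ space of set $j$. After adding dimensions, it extends to a linear isometry $\iota_j$ whose domain contains each $\mathbf 1_{E_b}$. Put
$$\zeta_b=\iota_j(\mathbf 1_{E_b}/h_b-p).$$
Then $\zeta_b\perp u_0$ and $|\zeta_b|^2\le p/h_b\le p/(2T)$.

Give each of the $TN$ copies of the template an isometric copy of all these vectors. The copies share $u_0$, and their orthogonal complements of $u_0$ are mutually orthogonal. If $v\in P_a$ lies in block $b_t$ of layer $t$, define
$$u_{v,a}=p\,u_0+\sum_{t=1}^T\zeta_{b_t}+e_v,\qquad u_{v,0}=u_0-u_{v,a}.$$
Here $e_v$ lies in a new orthogonal direction and is chosen so that $|u_{v,a}|^2=p$. This is possible because $p^2+T\cdot p/(2T)\le p$. It follows that $u_{v,a}\perp u_{v,0}$, so we have a vector system.

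Consider a clean set derived from $j$. Let $v\ne v'$ be pool variables in its blocks $b,b'$, of types $a,a'$, and let $i$ be one of its core variables. By cleanness, the other layers contribute nothing to the inner products, and so
$$\langle u_{v,a},u_{v',a'}\rangle=p^2+\langle\zeta_b,\zeta_{b'}\rangle=\frac{\Pr[E_b\cap E_{b'}]}{h_bh_{b'}},\qquad \langle u_{v,a},u_{i,c}\rangle=\frac{\Pr[E_b,\ \bar y_i^j=c]}{h_b}.$$
These are exactly the pair probabilities of Step 1. Those involving $u_{v,0}$ follow by linearity. We therefore have a pseudo-allocation on the clean sets.

Its $C_0$-cost is at most $\beta$. By (4), $\sum_v\deg(v)\sum_c|u_{v,c}|^2|c|^2\le L_0|J|$, so its $C'$-cost is at most $(1+\epsilon)\beta$. For large $N$, with probability at least $1-\epsilon$, the sets that are not clean have weight at most $\epsilon|J|/\sqrt{L_0}$. By (5), the value is then at least $\sum_{j\in J}\phi_j-2\epsilon|J|$.

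**Step 4: allocations cannot exploit the bijections.** For an allocation $x$ of the auxiliary instance, let $\bar F(x)$ be its expected value when every slot is instead filled independently and uniformly from its pool.

*Claim. With probability at least $1-\epsilon$, every allocation $x$ in $\mathbb R^d$ satisfies*
$$F'(x)\le\bar F(x)+4\epsilon|J|\sqrt{C'(x)/\beta}.\tag{6}$$

By homogeneity assume $C'(x)=\beta$. Then $\sum_v\deg(v)|x_v|^2\le L|J|$, where $L=L_0/\epsilon$. So the weighted average of $\|x_S\|^2$ over the sets $S$ is at most $L$. This holds both for the actual filling and, in expectation, for the independent one.

Obtain $x^\circ$ by zeroing the entries with norm outside $[\delta,1/\delta]$ and rounding the others, with relative error $\delta$, to a finite subset $A_1$ of that annulus. Applying (P1) separately to the small, large and rounded entries gives
$$f^+((x-x^\circ)_S)\le(3\delta^2\|x_S\|^2)^{1/4}+\delta\|x_S\|^2+\delta\|x_S\| .$$
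Choose $\delta$ with $(3\delta^2L)^{1/4}+\delta L+\delta\sqrt L\le\epsilon$. Passing from $x$ to $x^\circ$ then changes each of $F'$ and $\bar F$ by at most $\epsilon|J|$. Neither $\delta$ nor $A_1$ depends on $T$ or $N$, and neither do the hidden constants in the rest of this step.

There are at most $R|J|TN$ core variables and at most $KT^3|J|N$ pool variables. At most $s=\lceil L/\delta^2\rceil|J|TN$ pool variables are nonzero in $x^\circ$. For large $T$, the number of possible $x^\circ$ is therefore at most
$$(|A_1|+1)^{R|J|TN}\,(eKT^2|A_1|)^s=\exp\big(O(|J|TN\log T)\big).$$

Fix $x^\circ$, and reveal one at a time the slot of each nonzero pool variable in each layer. This takes at most $Ts$ steps and determines $F'(x^\circ)$. Any two outcomes of a step can be coupled so that the completed bijections differ by a transposition. By (P1), a transposition changes $F'(x^\circ)$ by at most $4/(\delta T^2N)$. Azuma's inequality gives
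$$\Pr\big[F'(x^\circ)>\mathbb EF'(x^\circ)+\epsilon|J|\big]\le\exp\Big(-\frac{(\epsilon\delta|J|T^2N)^2}{32\,Ts}\Big)=\exp\big(-\Omega(|J|T^2N)\big).$$
For large $T$, uniformly in $N$, the union bound over all $x^\circ$ is at most $\epsilon$.

Finally, each nonempty pool has at least $N$ members. For one set, sampling with and without replacement differ by at most $k^2/N$ in total variation. The value of a set under $x^\circ$ is at most $\sqrt k/\delta$. Hence $\mathbb EF'(x^\circ)\le\bar F(x^\circ)+\epsilon|J|$ for large $N$. Adding the four errors proves the claim.

Now apply Lemma 2.3, with $\eta=\epsilon$, to the clean sets, the cost $C'$ and the pseudo-allocation of Step 3. In the correlated model, project the result to $\mathbb R^d$ by (P3). The events of Steps 3 and 4 both hold with probability at least $1-2\epsilon$, and all values are nonnegative. By (6), we obtain a random $x$ with
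$$\mathbb EC'(x)\le(1+\epsilon)\beta,\qquad\mathbb E\bar F(x)\ge(\alpha-O(\epsilon))\sum_{j\in J}\phi_j-O(\epsilon)|J| .\tag{7}$$

**Step 5: returning to the original variables.** Fix $x$. Choose one of the $TN$ copies of the template uniformly, and give the original core variables their values in that copy. Treat every variable $i\notin V$ independently. For each $a$ with $P_a\ne\emptyset$, with probability $\pi_i^*(a)/p$ it takes the value of a uniformly random member of $P_a$. By (3), these probabilities sum to at most $\epsilon$. All values not assigned in this way are zero. The resulting allocation $\hat x$ has $\mathbb EC(\hat x)=C_0(x)$.

A closed set earns in expectation exactly its contribution to $\bar F(x)$. Consider an open set $j$. Fix the chosen copy and a level $t>0$, and in the correlated model condition on $g$. The events that individual variables exceed $t$ are now independent. Let $q_0$ be the probability that some variable of $D_j$ exceeds $t$, and let $q_a$ be the corresponding probability for a random member of $P_a$.

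In $\bar F$, the maximum exceeds $t$ with probability
$$1-(1-q_0)\prod_b(1-q_{a(b)})^{h_b}.$$
Under $\hat x$, by (4), it exceeds $t$ with probability at least
$$1-(1-q_0)\prod_be^{-h_bq_{a(b)}} .$$
By (1), each block's probability of exceeding $t$ in the second expression is at least $1-1/T$ times that in the first. Multiplying the probabilities of independent events by factors of at least $1-1/T$ multiplies the probability of their union by at least $1-1/T$. Integrating over $t$ and averaging, $\mathbb Ef^+(\hat x_{S_j})$ is at least $1-1/T$ times the contribution of $j$ to $\bar F(x)$.

It remains to remove the floor. Pick $i_0\in S_j\setminus D_j$ and another member $i_1\in S_j$. The event $\hat x_{i_0}\ne0$ is independent of the symmetric variable $X_{i_1}$. Therefore, for $t>0$,
$$\Pr\Big[\max_{i\in S_j}X_i<-t\Big]\le\Pr[\hat x_{i_0}\ne0]\,\Pr[X_{i_1}<-t]\le\epsilon\Pr\Big[\max_{i\in S_j}X_i>t\Big].$$
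Integration gives $\mathbb Ef(\hat x_{S_j})\ge(1-\epsilon)\mathbb Ef^+(\hat x_{S_j})$. The lemma now follows from (7) and $|J|\le\sum_{j\in J}r_j$. ∎

## C More details on the thresholds

This appendix proves Theorem 1.3. It does not use Appendices A and B.

### C.1 Upper bounds

Fix a list $a=(a_1,\dots,a_r)$ and a prime $h>r$. Take $n$ variables of cost $h/n$. Take all $h$-element subsets as floored sets, with equal weights summing to one.

Identify a set with $\mathbb F_h$ and choose a uniformly random affine map $\psi:\mathbb F_h\to\mathbb F_h$. Give element $v$ the value $a_\ell$ if $\psi(v)=\ell\in\{1,\dots,r\}$, and the value $0$ otherwise. These values are pairwise independent. They therefore agree with the vector system of indicator functions under the product distribution with the same marginals. The map $\psi$ is a bijection with probability $1-1/h$, so
$$\tilde C=\|a\|^2,\qquad\tilde F\ge(1-1/h)f^+(a).$$

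Now take any allocation of cost one, and put $\nu(t)=\frac hn\sum_i\Pr[X_i>t]$. Then $\int_0^\infty t\nu(t)\,dt=1/4$. A sample of $h$ independent uniform indices has no repetition with probability $1-o(1)$ as $n\to\infty$. Conditioning on $X$, applying (1), and then applying Jensen's inequality gives
$$F\le(1+o(1))(1+1/h)\int_0^\infty(1-e^{-\nu(t)})\,dt .$$
For $t\le1$, the tangent line at $-\ln t$ gives $1-e^{-\nu}\le1-t+t\ln t+t\nu$. For $t>1$ we have $1-e^{-\nu}\le t\nu$. So the integral is at most $1/4+1/4$. Letting $n$ and then $h$ tend to infinity yields
$$\alpha\le\frac{\|a\|}{2f^+(a)} .$$

The range of three numbers is half the sum of their pairwise distances. In both models this gives
$$f(x_1,x_2,x_3)=\tfrac12\big(f(x_1,x_2)+f(x_1,x_3)+f(x_2,x_3)\big).\tag{8}$$
In the correlated model, take three unit vectors at mutual angles of $120^\circ$. By (8), $f^+(a)\ge3\sqrt3/(2\sqrt{2\pi})$, so $\alpha_{\rm cor}\le\sqrt{2\pi}/3$.

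In the independent model, take $a=(1,1,1,1)$. Let $Q(t)$ be the standard Gaussian tail probability, so that $Q(t)\ge\frac12-t/\sqrt{2\pi}$ for $t\ge0$. The classical value of the expected maximum of four standard Gaussians is $6\pi^{-3/2}\arctan\sqrt2>1.02937$. Hence
$$f^+(a)=f(a)+\int_0^\infty Q^4\,dt>1.02937+\frac{\sqrt{2\pi}}{160}>1.045,$$
and $\alpha_{\rm ind}<0.957$.

### C.2 Lower bounds

Given a pseudo-allocation, draw $a_i\sim\pi_i$ independently, and give variable $i$ an independent Gaussian of standard deviation $|a_i|$. This is allowed in both models and has expected cost $\tilde C$. By (P4), it suffices to compare the rounded value with the pseudo-value set by set.

Unfloored singletons have value zero, and (8) reduces unfloored triples to pairs. Two cases remain: unfloored *pairs*, and *large* sets, by which we mean sets that are floored or have at least four members.

Fix a set with local distribution $y$. Put $q_i(t)=\mathbb EQ(t/|y_i|)$, with $Q(\infty)=0$, and let $\nu=\sum_iq_i$. Note that $q_i\le1/2$. All integrals without limits are over $(0,\infty)$. The rounded value is $\int(1-\prod_i(1-q_i))$, less $\int\prod_iq_i$ if the set is unfloored. We claim that it is at least
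$$\int(\nu-\nu^2/2)\ \text{ for pairs},\qquad\int(1-e^{-\nu})\ \text{ for large sets}.\tag{9}$$

For pairs this follows from $2q_1q_2\le\nu^2/2$, and for floored sets it is immediate. For an unfloored set of size $r\ge4$, the AM–GM inequality reduces it to
$$((1-q)e^q)^r+(qe^q)^r\le1\qquad(0\le q\le1/2).$$
Both bases are at most one, so it suffices to take $r=4$. Put $z=2q^2+\frac43q^3$, so that $\frac{32}3q^4\le z\le\frac23$. The first term is at most $e^{-z}$, and
$$1-e^{-z}\ge0.72z\ge7.68q^4\ge e^2q^4\ge(qe^q)^4 .$$
This proves (9).

**The independent model.** Let $\theta=(2+\sqrt2)/4$. Both expressions in (9) are concave in $\nu$. By Jensen's inequality it suffices to treat a deterministic $y$, with $|y_i|=\sigma_i$.

The formula $f(\sigma_1,\sigma_2)=\sqrt{(\sigma_1^2+\sigma_2^2)/2\pi}$ gives
$$\sqrt{2\pi}\int q_i=\sigma_i,\qquad\sqrt{2\pi}\int q_1q_2=\tfrac12\Big(\sigma_1+\sigma_2-\sqrt{\sigma_1^2+\sigma_2^2}\Big).$$
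In particular, $\int(Q-Q^2/2)=\theta\int Q$. For a pair we obtain
$$\sqrt{2\pi}\int(\nu-\nu^2/2)=(\theta-\tfrac12)(\sigma_1+\sigma_2)+\tfrac12\sqrt{\sigma_1^2+\sigma_2^2}\ge\theta\sqrt{\sigma_1^2+\sigma_2^2},$$
as required.

For a large set, $\int(1-e^{-\nu})=\mathbb E\max_i\sigma_i\xi_i$, where the $\xi_i\ge0$ are independent with tail $1-e^{-Q(t)}$. Since $1-Q/2$ is increasing, every $s\ge0$ satisfies
$$\mathbb E(\xi_i-s)^+\ge\int_s^\infty Q(1-Q/2)\ge\theta\int_s^\infty Q=\mathbb E(B_ig_i^+-s)^+,$$
where the $B_i$ are independent Bernoulli variables of mean $\theta$. Replacing the $\xi_i$ by $B_ig_i^+$ one at a time therefore cannot increase the expected maximum. The index that maximizes $\sigma_ig_i^+$ has $B_i=1$ with probability $\theta$, so the result is at least $\theta f^+(y)$. Thus $\alpha_{\rm ind}\ge\theta$.

**The correlated model.** Let $c=1/\sqrt2$. A pair has pseudo-value at most $(\mathbb E|y_1|+\mathbb E|y_2|)/\sqrt{2\pi}$. Its rounded value is $\mathbb E\sqrt{|a_1|^2+|a_2|^2}/\sqrt{2\pi}$, which is at least $c$ times this bound.

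A large set has pseudo-value at most $\int\min(1,\nu)$, by a union bound. Unless it vanishes, $\nu$ is smooth, convex and strictly decreasing to zero. The substitution $v=\nu(t)$ therefore turns $dt$ into a nonincreasing density in $v$. Such a density is a mixture of indicators of intervals $[0,u]$. By (9), it suffices to show that
$$\int_0^u\big(1-e^{-v}-c\min(1,v)\big)\,dv\ge0\qquad\text{for all }u\ge0 .$$
The integrand is first positive, then negative, then positive, and its last sign change is at $u^*=-\ln(1-c)$. At that point the integral equals $(1-c)u^*-c/2>0.006$. Thus $\alpha_{\rm cor}\ge1/\sqrt2$, which completes the proof of Theorem 1.3. ∎
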